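# The Cost of Hiding Functions of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two honest-but-curious users compute a Boolean function of inputs with a known distribution. Alice's secret is a $k$-valued function of the inputs, while Bob's secret may be his entire input. We ask how many oblivious transfers (OTs) are needed for information-theoretic security. For independent inputs, $O(k\log^2(k/\epsilon))$ OTs keep the leakage within $\epsilon$ bits, for every function and every input length. This is optimal in the worst case for small $\epsilon\le 1/k^2$. For any joint distribution on two $n$-bit inputs, $O(kn^2)$ OTs give perfect security. Interaction is essential: for independent inputs and fixed $k$, a worst-case cost polynomial in $\log(1/\epsilon)$ is attainable if and only if $\Omega(\log(1/\epsilon)/\log\log(1/\epsilon))$ rounds are allowed.

## I. Introduction

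Secure computation usually protects everything about an input that the output does not reveal. Kurri and Prabhakaran [1] studied a weaker requirement: while computing $f(x,y)$, Alice should learn nothing extra about $g(x,y)$, and Bob nothing extra about $h(x,y)$. They characterized the triples $(f,g,h)$ that have a protocol secure for all input distributions, and observed that knowing the distribution can help. Many triples still have no protocol, and the users then need a resource such as oblivious transfer (OT).

We ask how much of this resource they need. If Alice has only one bit to protect, must the cost still grow with the length of the inputs and the complexity of $f$?

Under standard privacy, the functions that need no OT were characterized in [2], [3]. OT suffices for every function [4], [5], but cannot be extended information-theoretically [6], so the number of OTs is a natural measure of cost [7]. For Boolean functions of two $n$-bit inputs, the best general bound known to us is $\tilde O(2^{2n/3})$, due to Beimel et al. [8]. Privately reading one of Bob's $N$ bits takes $N-1$ OTs [9], and nearly as many if a small error is allowed [10]. These lower bounds rely on Bob not knowing which bit is read. In our problem he may learn almost the whole index.

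Samy et al. [11] reduced the download cost of private information retrieval by hiding only an attribute of the index. Their user requests a set of indices on which the attribute has its prior distribution. We also use such balanced sets. Here, however, balance depends on Bob's private input, so Alice cannot choose the set herself.

We prove the following for Boolean $f$, $k$-valued $h$ and arbitrary $g$. Local computation and ordinary messages are free.

- For independent inputs of any length, $O(k\log^2(k/\epsilon))$ OTs suffice for leakage $\epsilon$. For arbitrarily correlated $n$-bit inputs, $O(kn^2)$ OTs suffice for perfect security (Theorem 2).
- Let Alice's input be $n$ uniform bits, independent of Bob's, whose length is unrestricted. Put $m=\min\{n,\log(1/\epsilon)\}$. For large $m$ and $k\le2^{m/2}$, the worst-case cost is $\Theta(km^2)$ (Theorem 1). The hard instance hides all of Bob's input.
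- In the same setting, with $r$ rounds and $r$ above an absolute constant, the worst-case cost is $k2^{\Theta(m/r)}$ up to a factor polynomial in $m$ (Theorem 1).

## II. Hiding Functions Using Oblivious Transfer

### A. Setting With Input Distribution

Alice and Bob hold $(X,Y)\sim p_{XY}$ on finite alphabets and have private coins. Write $F=f(X,Y)$, $G=g(X,Y)$ and $H=h(X,Y)$. Throughout, $f$ takes two values, $h$ takes at most $k$ values with $k\ge2$, and logarithms are binary.

In one OT, a sender supplies two bits and a receiver obtains the one of its choice. Neither learns anything else. Each *round* of a protocol is either one message from a finite alphabet or one batch of parallel OTs, in either direction. The schedule may depend on earlier messages. The *cost* is the largest number of OTs in any execution.

The views $V_A,V_B$ contain the respective user's input, coins and everything received. A protocol is *$\epsilon$-secure* if each user outputs $F$ except with probability at most $\epsilon$, and
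$$I(V_A;G|F,X)\le\epsilon,\qquad I(V_B;H|F,Y)\le\epsilon .$$
It is *perfectly secure* if $\epsilon=0$. Without OT, the privacy conditions for $\epsilon=0$ are those of [1, Claim 1] for the single distribution $p_{XY}$.

Consider all instances in which $X$ is uniform on $\{0,1\}^n$ and independent of $Y$, with no restriction on $g$ or $|\mathcal Y|$. Let $C(n,k,\epsilon)$ be the least cost at which all of them have $\epsilon$-secure protocols. Let $C_r(n,k,\epsilon)$ be the same quantity for protocols with at most $r$ rounds.

**Theorem 1.** *There are positive constants $m_0,r_0,c_1,c_2$ with the following property. If $m=\min\{n,\log(1/\epsilon)\}\ge m_0$ and $2\le k\le2^{m/2}$, then*
$$C(n,k,\epsilon)=\Theta(km^2),$$
*and, for $r\ge r_0$,*
$$k\,2^{c_1m/r}\le C_r(n,k,\epsilon)\le k\,2^{c_2m/r}m^{c_2}.$$
*Here $m=n$ if $\epsilon=0$. For $\epsilon>0$, the same statements hold with $m=\log(1/\epsilon)$ for the worst case over all independent inputs on finite alphabets.*

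We prove this at the end of Section III-A, from the protocols and lower bounds that follow.

### B. Protocols

**Theorem 2.** *For Boolean $f$, $k$-valued $h$ and any $g$, the following protocols exist. Each has zero error and reveals nothing to Alice beyond $F$.*

*(a) If $X$ is uniform on $\{0,1\}^n$ and independent of $Y$: a perfectly secure protocol of cost $O(kn^2)$.*

*(b) If $X,Y$ are independent and $0<\epsilon<1$: an $\epsilon$-secure protocol of cost $O(kn^2)$, where now $n=\lceil\log(4k/\epsilon)\rceil$.*

*(c) If $p_{XY}$ is arbitrary and $|\mathcal X|\le2^n$: a perfectly secure protocol of cost $O(kn(n+\log|\mathcal Y|))$.*

*In (a) and (b), for every integer $t\ge1$, one can instead use $O(t)$ rounds at cost $k2^{n/t}n^{O(1)}$.*

**Example 1.** Let Bob hold $y\in\{\pm1\}^N$, where $N=2^n$, and let Alice hold an index $i$ and a sign $u$. Take $f=uy_i$, $g=y$ and $h=u$. Thus Alice reads one of Bob's bits, and Bob must learn nothing more about the *value* she reads. For independent uniform inputs, Theorem 2 gives perfect security with $O(\log^2N)$ OTs. Theorem 3 below shows that this is optimal.

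In the protocols, Bob locates Alice's input by questions whose answers are independent of $(F,H)$. Two classical results provide questions with short descriptions.

- *Necklace splitting* [12]. Suppose a row of beads has $K$ colours, and the number of beads of each colour is divisible by $D$. With at most $K(D-1)$ cuts, the pieces can be grouped into $D$ shares, each having a $1/D$ fraction of every colour.
- *Hobby–Rice theorem* [13]. Given $K$ integrable functions on an interval, at most $K$ cuts give pieces that can be grouped into two shares, each carrying half of every integral.

A *jump* of a function $\psi$ on the integers is a point $c$ with $\psi(c)\ne\psi(c+1)$. The following claim is proved in the Appendix.

**Claim 1.** *Let Alice hold $w\in[0:2^b-1]$, and let Bob hold $\psi:[0:2^b-1]\to\{0,1\}^v$ with at most $q$ jumps, where $b,v,q$ are public. With $O(q(b+v))$ OTs, Bob can learn exactly $\psi(w)$ while Alice learns nothing. This is also possible in $O(1)$ rounds with $O(qv\,b^{O(1)})$ OTs.*

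*Proof of Theorem 2.*

**Part (a).** Fix $t\le n$, and let $v=\lceil n/t\rceil$ and $D=2^v$. Replace each $x$ by $D^t$ consecutive beads, and let $S_0$ be the row of all $2^nD^t$ beads.

1. Alice picks a uniformly random bead $W$ among those of $X$. Bob privately colours the beads of each $x$ with $(f(x,Y),h(x,Y))$.
2. For $s=1,\dots,t$, Bob applies necklace splitting to $S_{s-1}$, using a fixed rule. He extends the share labels to a function $\psi_s$ on $S_0$ with at most $2k(D-1)$ jumps. He learns $\psi_s(W)$ by Claim 1 and sets
$$S_s=\{w\in S_{s-1}:\psi_s(w)=\psi_s(W)\}.$$
3. Bob extends the restriction of $f(\cdot,Y)$ to $S_t$ to a function on $S_0$ with at most $4ktD$ jumps. He learns its value $F$ at $W$ by Claim 1 and sends $F$ to Alice.

The set $S_s$ contains exactly a $D^{-s}$ fraction of each colour. Its colour counts are therefore divisible by $D^{t-s}$, as step 2 requires.

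For step 3, membership in $S_t$ changes only at jumps of $\psi_1,\dots,\psi_t$. Hence $S_t$ is a union of at most $2ktD$ intervals. Since $|S_t|=2^n\le D^t$, each interval meets the beads of at most two inputs. The required extension therefore exists.

Let $\Psi=(\psi_s(W))_{s\le t}$. Given $(Y,\Psi)$, the bead $W$ is uniform on $S_t$, which has the same colour proportions as $S_0$. Thus $I(\Psi;F,H|Y)=0$, and so $I(\Psi;H|F,Y)=0$. Bob's view can be simulated from $(Y,\Psi,F)$, and Alice's from $(X,F)$. This proves perfect security.

The calls to Claim 1 have $O(ktD)$ jumps in total, with $b=n+vt\le3n$. Taking $t=n$ gives cost $O(kn^2)$. The constant-round form of the claim gives $O(t)$ rounds and cost $k2^{n/t}n^{O(1)}$. For $t>n$, use the protocol for $t=n$.

**Part (b).** Let $N=2^n$. Alice places $X$ at a uniform position $L$ in a list $\Lambda$ of length $N$, and fills the other positions with independent samples from $p_X$. She sends $\Lambda$. The variables $\Lambda,L,Y$ are independent, so the users can run (a) with $L$ as her input.

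Given $(\Lambda,Y)$, the law of $(F,H)$ is the empirical distribution $\hat p$ of $N$ independent samples from $p=p_{FH|Y}$. The answers $\Psi$ do not change this law. Therefore
$$I(\Lambda,\Psi;F,H|Y)=\mathbb E\,D(\hat p\|p)\le(\log e)\,\mathbb E\,\chi^2(\hat p\|p)\le\frac{(2k-1)\log e}{N}\le\epsilon .$$
The chain rule gives $I(V_B;H|F,Y)\le\epsilon$. Alice's view can still be simulated from $(X,F)$.

**Part (c).** We may assume $k\le2^n$, since only the values of $h(\cdot,y)$ for each fixed $y$ matter. Identify $\mathcal X$ with a subset of $[0:2^n-1]$. Alice picks $W$ uniformly in the real interval $(X,X+1)$, and $S_0=[0,2^n]$.

At stage $s$, Bob uses the Hobby–Rice theorem to split $S_{s-1}$ with at most $2k+1$ cuts. He halves both its length and each of the probabilities
$$P\big(W\in S_{s-1},\,(F,H)=z\mid Y=y\big).$$
He learns which share contains $W$ and calls it $S_s$. The set $S_n$ has length one and consists of $O(kn)$ intervals, each meeting at most two of the intervals $(x,x+1)$. The final step and the privacy argument are as in (a).

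Every cut is determined by $y$ and the earlier answers. So all possible cuts, together with the integers in $S_0$, form a public set of $O(k2^n|\mathcal Y|)$ points. Alice replaces $W$ by the number of these points below it. This number has $O(n+\log|\mathcal Y|)$ bits, and Claim 1 gives the stated cost. ∎

## III. Lower Bounds

### A. Setting With Oblivious Transfer

We extend Example 1 to larger secrets. In the *$(q,N)$ indexing problem*, Bob holds $Y\in\{\pm1\}^{q\times N}$ with rows $Y_1,\dots,Y_q$. Alice holds $X=(J,L,U)\in[1:q]\times[1:N]\times\{\pm1\}$. The inputs are uniform and independent, and
$$F=U\,Y_{J,L},\qquad G=Y,\qquad H=(J,U).$$
Let $N=2^n$ with $n$ even, and define
$$\rho=r\,(2^{n/(8r)}-1).$$
For every integer $r\ge1$,
$$(1+\rho/r)^r=N^{1/8},\qquad n/12\le\rho\le N^{1/8}.\tag{1}$$

**Theorem 3.** *For all sufficiently large even $n$, all $q,r\ge1$ and all $\epsilon\le N^{-12}$, every $r$-round $\epsilon$-secure protocol for the $(q,N)$ indexing problem has cost at least $qn\rho/50$. In particular, its cost is at least $qn^2/600$.*

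We derive this from a bound for protocols without OT, proved in Section III-B.

**Theorem 4.** *Let $n$ be even and sufficiently large, and let $r\ge1$. Let Alice hold $L\in[1:N]$ and Bob hold $Y\in\{\pm1\}^N$, uniform and independent. Consider a protocol without OT with transcript $T=(B_1,A_1,\dots,B_r,A_r)$, where Bob sends $B_t$ and Alice sends $A_t$. If Alice guesses $Y_L$ with error at most $1/100$, and $I(T;Y_L|Y)\le N^{-11}$, then*
$$I(T;Y)\ge n\rho/20 .$$

We will repeatedly use the *rectangle property* of protocols without OT: the probability of a transcript factors into a term for Alice and a term for Bob. Hence, for independent inputs, Alice's input and coins remain independent of Bob's given any prefix of the transcript.

*Proof of Theorem 3.* Let $B_t$ be what Bob emits in round $t$, including his OT inputs. Let $A_t$ be what he receives, including his OT outputs. If Alice runs the OTs herself, then $T=(B_1,A_1,\dots,B_r,A_r)$ is the transcript of a protocol without OT.

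Let $\ell$ be the cost. In the original protocol, each OT conceals one bit of $T$ from Alice: either Bob's choice or the bit she did not choose. This accounting follows [9], [10]. It gives $H(T|V_A)\le\ell$, so
$$I(T;Y)\le\ell+I(X,F;Y)+I(V_A;Y|X,F)\le\ell+1+\epsilon.\tag{2}$$
Put $Z=Y_{J,L}$. The output $F$ is independent of $(Y,J,Z)$. Given $F$, the pairs $(J,Z)$ and $(J,U)$ determine each other. Therefore
$$I(T,Y;J)+I(T;Z|Y,J)=I(T;J,Z|Y)\le I(V_B;H|F,Y)\le\epsilon.\tag{3}$$

For each $j$, consider the three quantities
$$D(p_{TY|J=j}\|p_{TY}),\qquad I(T;Z|Y,J=j),\qquad P(\text{Alice errs}\mid J=j).$$
Their sum has average at most $2\epsilon$. So for at least $q/2$ values of $j$, each of them is at most $4\epsilon\le N^{-11}$.

Fix such a $j$ and condition on $J=j$. Treat $U$ as a coin of Alice and the other rows as coins of Bob. These rows are independent of $(Y_j,Z)$, so
$$I(T;Z|Y_j,J=j)\le I(T;Z|Y,J=j).$$
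Alice guesses $Z$ by multiplying her output by $U$. Theorem 4 now gives $I(T;Y_j|J=j)\ge n\rho/20$.

By Pinsker's inequality, $p_{TY|J=j}$ and $p_{TY}$ are within total variation distance $\tau=N^{-5}$. The two corresponding values of $H(Y_j|T)$ differ by at most $\tau N+h_2(\tau)\le1$, where $h_2$ is the binary entropy [10, Lemma 1]. Since $Y_j$ is uniform under both laws, $I(T;Y_j)\ge n\rho/20-1$. The rows are independent, so (2) yields
$$\ell+2\ge\sum_j I(T;Y_j)\ge\frac q2\Big(\frac{n\rho}{20}-1\Big).$$
With (1), this proves the theorem for large $n$. ∎

**Remark 1.** The leakage in Theorem 2(b) cannot be removed, and the dependence on $|\mathcal Y|$ in Theorem 2(c) cannot be dropped. The next example shows both.

**Example 2.** In Example 1, let $P(L=i)$ be proportional to $2^i$, and consider a perfectly secure protocol. Neither (2) nor (3) used the uniformity of $L$. Let $a$ be the posterior of $L$ given $T$. By (3) and the rectangle property,
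$$\sum_i a(i)Y_i=\sum_iP(L=i)Y_i .$$
Since Alice never errs, $T$ determines $Y_i$ whenever $a(i)>0$. So $T$ determines the left side, while the right side determines $Y$. Hence $I(T;Y)=N$, and (2) gives $\ell\ge N-1$.

In particular, Example 1 needs at least $N-1$ OTs if one protocol must be perfectly secure for all distributions. For the uniform distribution it needs $\Theta(\log^2N)$.

**Remark 2.** The quadratic lower bound uses $g=y$. When $g$ and $h$ are both Boolean, we do not know the exact worst-case cost. For perfect security on two $n$-bit inputs it is $O(n^2)$ by Theorem 2(c), and at least $n/2$ by the next example.

**Example 3.** Let $X,Y$ be independent and uniform on $\mathbb Z_N$, where $N=2^n\ge4$. Take $f=\mathbf 1\{y-x\in\{0,1\}\}$, $g=y\bmod2$ and $h=x\bmod2$.

Perfect privacy forces the ordinary messages to have the same law on $(x,x)$, $(x,x+1)$ and $(x+1,x+1)$. Thus one message sequence is possible on every $(x,x)$. For each $x$, extend it to a value of $T$ that is possible on $(x,x)$. There are at most $4^\ell$ extensions.

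If $x\ne x'$ had the same extension, it would also be possible on $(x,x')$ and $(x',x)$. Bob would then output $1$ on both, and one of these outputs would be wrong. Hence $4^\ell\ge N$.

*Proof of Theorem 1.* The upper bounds follow from Theorem 2(a) if $m=n$. Otherwise they follow from Theorem 2(b), since $\log(4k/\epsilon)=O(m)$. Part (b) also covers arbitrary independent inputs.

For the lower bounds, let $q$ be the largest power of two not exceeding $k/2$, and let $n'=2\lfloor m/24\rfloor$. Then $\epsilon\le2^{-12n'}$. Alice's input in the $(q,2^{n'})$ indexing problem has at most $n$ bits. Pad it to $n$ bits with irrelevant uniform bits, which she could equally generate as coins.

Theorem 3 gives cost $\Omega(km^2)$. For large $n'$, the corresponding $\rho$ is at least $1$ and at least $2^{n'/(8r)}-1$, hence at least $2^{n'/(8r)}/2$. The cost with $r$ rounds is therefore at least $k2^{n'/(8r)}$. ∎

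### B. Setting Without Oblivious Transfer

The proof of Theorem 4 follows Bob's posterior on $L$. Unless he reveals a great deal, this posterior must become concentrated. To do so, it must move in $\Omega(\rho)$ independent directions. Privacy makes $Y$ almost orthogonal to all of them, and each direction then reveals $\Omega(n)$ bits about $Y$.

The following claim, proved in the Appendix, counts the directions. We write $\max w$ and $\min w$ for the largest and smallest coordinates of a vector $w$.

**Claim 2.** *Let $b_0,\dots,b_r$ be an $\mathbb R^d$-valued martingale for a filtration $(\mathcal F_t)$ on a finite probability space, with $b_0$ constant. Let $\{0\}=E_0\subseteq\dots\subseteq E_r$ be subspaces such that $E_t$ is $\mathcal F_{t-1}$-measurable and contains $b_t-b_{t-1}$. Put $\kappa=\prod_{t=1}^r(1+\dim E_t-\dim E_{t-1})$. Then*
$$\mathbb E\big[\kappa^{-1}\max b_r+(1-\kappa^{-1})\min b_r\big]\le\max b_0 .$$

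For one step of a nonnegative martingale, this is the known bound on storable information in terms of dimension; see [14].

*Proof of Theorem 4.* We may assume $I(T;Y)\le n\rho$. Let $a_t\in\mathbb R^N$ be the posterior of $L$ after $A_t$, with $a_0$ uniform. For $t<r$, let $\mathcal F_t$ be generated by the transcript up to $B_{t+1}$. Let $\mathcal F_r$ be generated by $T$.

By the rectangle property, neither Bob's messages nor further conditioning on $Y$ changes the posterior. Also, $A_t$ is independent of $Y$ given $\mathcal F_{t-1}$. Define
$$Q_t=\sum_{u\le t}\operatorname{Cov}(a_u\mid\mathcal F_{u-1}),\qquad Q=Q_r .$$
The matrix $Q_t$ is $\mathcal F_{t-1}$-measurable. Write $Q[R]$ for the principal submatrix on $R$, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues. Put $s=\lfloor\rho/2\rfloor$.

**Step 1: Privacy.** We have $\langle a_r-a_0,Y\rangle=\mathbb E[Y_L|T,Y]-\mathbb E[Y_L|Y]$. Orthogonality of martingale increments and Pinsker's inequality give
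$$\mathbb E[Y^{\mathsf T}QY]=\mathbb E\langle a_r-a_0,Y\rangle^2\le2I(T;Y_L|Y)\le2N^{-11}.\tag{4}$$
Similarly, $\mathbb E\operatorname{tr}Q=\mathbb E\|a_r-a_0\|_2^2\le1$.

**Step 2: The posterior concentrates.** Let $\Gamma=\{i:|\mathbb E[Y_i|T]|\ge1/2\}$. Since $1-h_2(1/4)>1/6$,
$$\mathbb E|\Gamma|\le6\sum_iI(T;Y_i)\le6I(T;Y)\le6nN^{1/8}.$$
Given $T$, Alice's input and coins are independent of $Y$. She therefore errs with probability at least $1/4$ when $L\notin\Gamma$, so $P(L\notin\Gamma)\le0.04$. Moreover,
$$P\big(L\in\Gamma,\ a_r(L)<N^{-1/4}\big)\le N^{-1/4}\,\mathbb E|\Gamma|=o(1).$$
Thus the event
$$\mathcal E=\{a_r(L)\ge N^{-1/4},\ \operatorname{tr}Q\le N\}$$
has probability at least $0.96-o(1)$. All $o(1)$ terms are uniform in $r$.

**Step 3: A set containing $L$ has many directions.** We show that, for each fixed $R\subseteq[1:N]$ of size $\sqrt N$,
$$P\big(\mathcal E,\ L\in R,\ \lambda_{s+1}(Q[R])\le N^{-9}\big)\le2N^{-5/8}.\tag{5}$$

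The ellipsoids $\{Q_t[R]^{1/2}z:\|z\|_2\le1\}$ increase with $t$. We choose subspaces of $\mathbb R^R$ greedily, as in reduced basis methods [15]. Set $E_0=\{0\}$. To form $E_t$, start with $E_{t-1}$. While some point of the $t$-th ellipsoid is at distance more than $N^{-2}$ from the current subspace, adjoin that point. With a fixed selection rule, $E_t$ is $\mathcal F_{t-1}$-measurable.

Let $\Pi_t$ be the orthogonal projection onto $E_t^\perp$. The operator norm of $\Pi_tQ_t[R]^{1/2}$ is at most $N^{-2}$, so $\operatorname{tr}(\Pi_tQ_t[R])\le\sqrt N\,N^{-4}$. Define
$$e_t=\sum_{u\le t}\Pi_u(a_u-a_{u-1})|_R,\qquad b_t=a_t|_R-e_t .$$
Then
$$\mathbb E\|e_r\|_2^2=\mathbb E\sum_u\operatorname{tr}\big(\Pi_u(Q_u-Q_{u-1})[R]\big).$$
Split the sum into runs on which $E_u$ is constant. There are at most $\sqrt N+1$ runs, and a run ending at $t$ contributes at most $\operatorname{tr}(\Pi_tQ_t[R])$. Hence $\mathbb E\|e_r\|_2^2\le2N^{-3}$, and $\mathbb E\|e_r\|_2\le1/N$.

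The martingale $b_t$ satisfies the hypotheses of Claim 2, with $\max b_0=1/N$. Also,
$$\max b_r\ge\max_{i\in R}a_r(i)-\|e_r\|_2,\qquad \min b_r\ge-\|e_r\|_2 .$$
It follows that
$$\mathbb E\big[\kappa^{-1}\max_{i\in R}a_r(i)\big]\le2/N.$$
If $\dim E_r\le\rho$, then $\kappa\le N^{1/8}$ by the AM–GM inequality and (1). Markov's inequality now gives
$$P(\mathcal E,\ L\in R,\ \dim E_r\le\rho)\le2N^{-5/8}.$$

If instead $\dim E_r>\rho$, the first $2s$ adjoined points span a parallelepiped of volume greater than $N^{-4s}$. They lie in the final ellipsoid, so this volume is at most $(\lambda_1\cdots\lambda_{2s})^{1/2}$, where the eigenvalues are those of $Q[R]$. On $\mathcal E$ we obtain
$$N^{-8s}<\lambda_1\cdots\lambda_{2s}\le N^s\lambda_{s+1}^s .$$
Thus $\lambda_{s+1}>N^{-9}$, which proves (5).

**Step 4: Most sets have many directions.** Call $R$ *rich* if $\lambda_s(Q[R])>N^{-9}$. Choose $R$ uniformly among sets of size $\sqrt N$, independently of $(L,T)$. If $L\in R$, put $R'=R$. Otherwise form $R'$ by replacing a random element of $R$ by $L$.

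Given $(L,T)$, the set $R'$ is uniform among the $\binom{N-1}{\sqrt N-1}$ sets containing $L$. Summing (5) over all $\binom N{\sqrt N}$ sets gives
$$P\big(\mathcal E,\ \lambda_{s+1}(Q[R'])\le N^{-9}\big)\le\sqrt N\cdot2N^{-5/8}=o(1).$$
By Cauchy interlacing,
$$\lambda_s(Q[R])\ge\lambda_s(Q[R\cap R'])\ge\lambda_{s+1}(Q[R']).$$
So for large $n$, the set $R$ is rich with probability at least $0.95$.

By averaging, we can fix a partition of $[1:N]$ into $\sqrt N$ equal blocks whose expected fraction of rich blocks is at least $0.95$. Call $T$ *rich* if at least $\beta=\sqrt N/2$ of these blocks are rich. Markov's inequality gives $P(T\text{ is rich})\ge0.9$.

**Step 5: Few sign vectors are almost orthogonal to these directions.** This step adapts Halász's anti-concentration method [16]; see also [17]. Fix a rich $T$. Let $Y'$ be uniform on $\{\pm1\}^N$, and let $\xi$ be a centred Gaussian vector with covariance $N^{10}Q$. The Gaussian characteristic function gives
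$$P(Y'^{\mathsf T}QY'\le N^{-10})\le2\,\mathbb E\,e^{-N^{10}Y'^{\mathsf T}QY'/2}=2\,\mathbb E\prod_{i=1}^N\cos\xi_i .\tag{6}$$

In each of $\beta$ rich blocks, choose $s$ coordinates in order, each with variance at least $1$ given those already chosen in that block. This is possible because conditioning on fewer than $s$ coordinates subtracts a positive semidefinite matrix of rank less than $s$ from the covariance. An eigenvalue greater than $N$ remains, and hence so does a diagonal entry greater than $1$.

A Gaussian variable $\gamma$ with any mean and variance at least $1$ has a unimodal density bounded by $1/\sqrt{2\pi}$. Its density modulo $\pi$ is therefore at most $1/\pi+1/\sqrt{2\pi}<1$. Hence
$$\mathbb E|\cos\gamma|^\beta\le\int_{-\pi/2}^{\pi/2}e^{-\beta\theta^2/2}\,d\theta\le\sqrt{2\pi/\beta}.$$
By successive conditioning, the product of $|\cos\xi_i|^\beta$ over the chosen coordinates of one block has expectation at most $(2\pi/\beta)^{s/2}$. Bound the other cosines by $1$ in absolute value, and apply Hölder's inequality across the $\beta$ blocks. For large $n$, this bounds (6) by
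$$2(2\pi/\beta)^{s/2}=2^{-(1-o(1))n\rho/8}\le2^{-n\rho/10}.$$

Finally, consider the event that $T$ is rich and $Y^{\mathsf T}QY\le N^{-10}$. Under $p_{TY}$ it has probability at least $0.8$, by (4) and Step 4. Under $p_Tp_Y$ it has probability at most $2^{-n\rho/10}$. Data processing for relative entropy gives
$$I(T;Y)\ge0.8\cdot\frac{n\rho}{10}-1\ge\frac{n\rho}{20}.\qquad∎$$

## Appendix

*Proof of Claim 1.* Bob writes
$$\psi(w)=\psi(0)\oplus\bigoplus_{j=1}^q\mathbf 1\{w>c_j\}\,\Delta_j,$$
using $\Delta_j=0$ for unused terms. As a function of $w$ and Bob's parameters, this has a public circuit with $O(q(b+v))$ AND gates, the other gates being XOR and NOT. The protocol of [4] evaluates such a circuit with perfect privacy against honest-but-curious users, using $O(1)$ ideal OTs per AND gate.

For constant rounds, Alice picks uniform masks $R_1,\dots,R_q\in\{0,1\}^v$ whose XOR is zero. Each bit of $\mathbf 1\{w>c_j\}\Delta_j\oplus R_j$ has a branching program of size $O(b)$. The value of such a program can be given to Bob with perfect privacy, in $O(1)$ rounds and with a number of OTs polynomial in $b$ [18]. The users do this for all $qv$ bits in parallel. The strings Bob receives are uniform subject to their XOR being $\psi(w)\oplus\psi(0)$, so he learns exactly $\psi(w)$. ∎

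*Proof of Claim 2.* For $\alpha\ge1$, put $\phi_\alpha(w)=\alpha^{-1}\max w+(1-\alpha^{-1})\min w$. Any vectors $w_0,\dots,w_\delta$ satisfy $\min\sum_jw_j\ge\sum_j\min w_j$ and
$$\max\sum_jw_j\ge\sum_j\min w_j+\frac1{\delta+1}\sum_j(\max w_j-\min w_j).$$
To see the latter, evaluate the sum at a maximizing coordinate of the vector with the largest range. Consequently,
$$\phi_\alpha\Big(\sum_jw_j\Big)\ge\sum_j\phi_{\alpha(\delta+1)}(w_j).\tag{7}$$

Define $\Phi(b,E,\alpha)=\sup_\xi\mathbb E\,\phi_\alpha(b+\xi)$, where $\xi$ ranges over finitely valued, mean-zero random vectors in $E$. We first show that if $E\subseteq E'$ has codimension $\delta$, then
$$\Phi(b,E',\alpha(\delta+1))\le\Phi(b,E,\alpha).\tag{8}$$

Take an admissible $\xi$ in $E'$. The distributions on its support with mean in $E$ form a polytope defined by nonnegativity and $\delta+1$ linear equations. Its vertices have at most $\delta+1$ atoms, and the law of $\xi$ is a mixture of vertices.

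For a vertex with atoms $\xi_j$ and probabilities $p_j$, apply (7) to $w_j=p_j(b+\xi_j)$, adding zero vectors if necessary. Averaging over the mixture gives
$$\mathbb E\,\phi_{\alpha(\delta+1)}(b+\xi)\le\mathbb E\,\phi_\alpha(b+\bar\xi),$$
where $\bar\xi$ is the mean of the random vertex. This vector lies in $E$ and has mean zero, proving (8).

Next, let $\zeta$ be a finitely valued, mean-zero vector in $E$. Then $\mathbb E\,\Phi(b+\zeta,E,\alpha)\le\Phi(b,E,\alpha)$, because $\zeta$ followed by a conditionally mean-zero step in $E$ is itself admissible.

Let $\kappa_t$ be the product of the first $t$ factors of $\kappa$. Both $E_t$ and $\kappa_t$ are $\mathcal F_{t-1}$-measurable, so
$$\mathbb E[\Phi(b_t,E_t,\kappa_t)\mid\mathcal F_{t-1}]\le\Phi(b_{t-1},E_t,\kappa_t)\le\Phi(b_{t-1},E_{t-1},\kappa_{t-1}).$$
Hence $\mathbb E\,\phi_\kappa(b_r)\le\mathbb E\,\Phi(b_r,E_r,\kappa)\le\Phi(b_0,\{0\},1)=\max b_0$. ∎
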